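# Minimax Dynamic Regret in First-Order Multi-Objective Online Learning with Changing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with a fixed number $m\ge2$ of convex Lipschitz objectives, one first-order query per round, and trade-off weights that change over time. The known $O(V^{1/3}T^{2/3})$ bound on multi-objective dynamic regret under temporal variability $V$ is obtained with weights that never move. We determine, up to factors depending only on $m$, the minimax value of the stronger weighted dynamic regret as a function of $T$, $V$ and the path length $\Lambda$ of the weights. For $1\le V\le T-1$, it is $V^{1/3}T^{2/3}$ when $\Lambda\le V$ and rises only to $V^{2/(m+5)}T^{(m+3)/(m+5)}$ for unrestricted weights. The optimal algorithm knows neither budget. It takes exponential time, and a variant that is polynomial for fixed $m$ loses a factor $\sqrt{\log T}$. For unrestricted weights, known $V$ and bounded observed losses, we also determine the optimal trade-off between Pareto regret and weighted regret. The lower bounds hold for randomized learners, in dimension linear in $T$.

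## 1 Introduction

A system with several objectives is rarely asked for the same trade-off forever. An advertising platform may favor clicks for one request and conversions for the next, while its data also drift. The learner must then stay near a moving Pareto front, and near the part of it that is currently requested.

Anonymous (2022) introduced Multi-Objective Online Convex Optimization (MO-OCO) and the dynamic regret $R_{\rm MOD}$, a sum of Pareto suboptimality gaps. A later version treats static regret (Jiang et al., 2023). The main theorem of the 2022 paper controls $R_{\rm MOD}$ by bounding a larger quantity: the dynamic regret $R_{\rm W}$ on the weighted losses $\lambda_t^\top F_t$. Its bound contains a term of order at least $T\Lambda$, where $\Lambda$ is the path length of the weights. It is therefore vacuous once the weights travel a constant distance. The resulting rate $O(V^{1/3}T^{2/3})$ comes from a regularizer strong enough to freeze them.

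The best bound that we know for moving weights follows from single-objective theory. The weighted losses have variability $O(V+\Lambda)$, so restarted gradient descent gives $O((V+\Lambda)^{1/3}T^{2/3})$ (Besbes et al., 2015). Zhang et al. (2018) attain this rate, up to logarithms, without knowing the budget. It is linear in $T$ for unrestricted weights. Related settings include adversarial preferences in tabular reinforcement learning (Wu et al., 2021) and time-varying multi-objective problems with several proximal steps per round (Shafiei and Mareček, 2022).

We replace the main theorem of MO-OCO by a bound that is optimal in $T$, $V$ and $\Lambda$ together (Theorems 1 and 3). The table shows some cases, for fixed $m$ and $1\le V\le T-1$.

| Weights | Single-objective reduction | This paper |
|---|---|---|
| $\Lambda\le V$ | $V^{1/3}T^{2/3}$ | $\Theta(V^{1/3}T^{2/3})$ |
| $\Lambda\ge V$ | $\Lambda^{1/3}T^{2/3}$ | $O\big((V/\Lambda)^{2^{1-m}/3}\Lambda^{1/3}T^{2/3}\big)$ |
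| $\Lambda\ge V$, $m=2$ | $\Lambda^{1/3}T^{2/3}$ | $\Theta(\min\{(V\Lambda)^{1/6}T^{2/3},V^{2/7}T^{5/7}\})$ |
| unrestricted | $T$ | $\Theta(V^{2/(m+5)}T^{(m+3)/(m+5)})$ |

We also show that the original rate for $R_{\rm MOD}$ can be kept while following arbitrary weights to any fixed accuracy. Suppose $V\ge1$ is known and bounded loss values are observed. For an attainable average weighted error $\delta$, the optimal $R_{\rm MOD}$ has order $\delta^{-(m-1)/6}V^{1/3}T^{2/3}$ (Theorems 2 and 3).

The proofs build on several existing ideas. The exponent $(m-1)/2$ and the net in our second algorithm go back to polytope approximation (Dudley, 1974); Giesen et al. (2012) study the one-parameter analogue for solution paths. Our packing argument adapts the pairing of primal and dual volumes of Arya et al. (2023), using the log-Laplace geometry of Bubeck and Eldan (2015). Running one learner per region of a context space appears in Hazan and Megiddo (2007). We use the aggregation rule of Gaillard et al. (2014) and optimistic selection as in Auer et al. (2002). The lower bound embeds many copies of the sign-guessing problem of Nemirovski and Yudin (1983) and Braun et al. (2017).

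All our lower bounds concern first-order feedback in high dimension. We do not lower the exponent of $R_{\rm MOD}$ for a learner that may ignore the weights. Theorem 3(b) with $\delta=1$ shows that this is impossible in our model.

## 2 Preliminaries

Throughout, $d=m-1\ge1$ and $T\ge2$. The constants $C,c>0$, and those hidden by $\asymp$, depend only on $m$. We write $|\cdot|$ for the Euclidean norm.

### 2.1 Online Convex Optimization

Let $\mathcal X\subset\mathbb R^n$ be convex and compact. Let $\omega$ be 1-strongly convex for a norm $\|\cdot\|$, with Bregman divergence $D_\omega$. Online Mirror Descent (OMD) starts at $y_1=x_0$ and sets
$$y_{s+1}=\arg\min_{y\in\mathcal X}\ \eta\langle g_s,y\rangle+D_\omega(y,y_s).$$
If $\|g_s\|_*\le1$ and $D_\omega(u,x_0)\le1$, then (Beck and Teboulle, 2003)
$$\sum_{s\le q}\langle g_s,y_s-u\rangle\le 1/\eta+\eta q/2.\tag{1}$$
Restarting on phases of length $1,2,4,\dots$ with tuned steps gives *anytime OMD*, whose regret is at most $5\sqrt q$ for every $q$.

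### 2.2 Multi-Objective Optimization

For $F=(f^1,\dots,f^m)$ and $\lambda$ in the simplex $\Delta_m$, define
$$\mathrm{PSG}_F(x)=\max_{u\in\mathcal X}\min_i\,(f^i(x)-f^i(u)),\qquad \mathrm{gap}_F(x;\lambda)=\max_{u\in\mathcal X}\lambda^\top(F(x)-F(u)).$$
The first quantity is the Pareto suboptimality gap. Restricting $u$ to the Pareto set does not change it, since every point is weakly dominated by a Pareto optimal one. Clearly $0\le\mathrm{PSG}_F(x)\le\mathrm{gap}_F(x;\lambda)$.

We write $\nu\in[0,1]^d$ for the first $d$ coordinates of $\lambda$.

### 2.3 Self-Concordance

We use two published facts.

**(F1)** A centered log-concave real random variable $Y$ satisfies $\mathbb EY^3\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2).

**(F2)** Let $\psi$ be smooth on $\mathbb R^d$, with Hessian $\Sigma\succ0$ and $|\nabla^3\psi[v,v,v]|\le2(v^\top\Sigma v)^{3/2}$ everywhere. If $r=(v^\top\Sigma(\mu)v)^{1/2}<1$, then
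$$(1-r)^2\Sigma(\mu)\preceq\Sigma(\mu+v)\preceq(1-r)^{-2}\Sigma(\mu)$$
(Nesterov and Nemirovskii, 1994, Theorem 2.1.1).

## 3 Multi-Objective Online Convex Optimization with Changing Weights

In round $t$, weights $\lambda_t\in\Delta_m$ are announced. The learner plays $x_t\in\mathcal X$ and receives a matrix $\nabla F_t(x_t)$ containing one subgradient per objective. Weights and losses may depend on the past. Corollary 2 treats weights disclosed after the decision. The two regrets are
$$R_{\rm MOD}=\sum_{t=1}^T\mathrm{PSG}_{F_t}(x_t)\ \le\ R_{\rm W}=\sum_{t=1}^T\mathrm{gap}_{F_t}(x_t;\lambda_t).$$

Fix budgets $0\le V\le T-1$ and $0\le\Lambda\le2T$. For $0<\epsilon\le1$ and $k\ge1$, put
$$\kappa_i=\min\{k^{2^{i-1}},\epsilon^{-1/2}\},\qquad Q=Q(\epsilon,k)=\prod_{i=1}^d\kappa_i,\qquad E=1+V/\epsilon.$$
The minimax rate will be
$$\Phi(T,V,\Lambda)=\inf_{\epsilon,k}\Big\{\epsilon T+\frac1\epsilon\Big(EQ+\frac{\Lambda}{\epsilon k}\Big)\Big\}.$$
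The inner bracket counts the decisions needed to serve all rounds to accuracy $\epsilon$. Learning each decision costs $1/\epsilon$.

**Proposition 1.** There is a *balanced pair* $(\epsilon,k)$ satisfying $EQ=\epsilon^2T$ and $\Lambda\le\epsilon kEQ$, where the second relation is an equality if $k>1$. For this pair, $\epsilon T\le\Phi\le3\epsilon T$.

## 4 Routed and Envelope Mirror Descent

### 4.1 The Algorithms

Both algorithms split the horizon into $B$ consecutive *blocks* whose lengths differ by at most one.

**Cells and routers.** A *cell* with center $\nu$ and matrix $A\succ0$ is the open ellipsoid
$$\{\nu':(\nu'-\nu)^\top A(\nu'-\nu)<1/16\}.$$
Each cell owns a copy of OMD. In each round, a *router* either selects one of its cells or sleeps.

For $0<a\le b$, let $\mathcal N(a,b)$ be the set of symmetric positive definite $d\times d$ matrices with entries in $(a/d)\mathbb Z\cap[-2b,2b]$. With the constants $C_1,C_2$ of Lemma 1 below, and integers $1\le B\le K\le T$, set
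$$\mathcal A_{K,B}=\mathcal N\Big(\frac{TB^2}{4C_1K^3},\frac{2C_1T}K\Big),\qquad\mathcal S=\mathcal N(1/8,8).$$
A router in the family $\mathcal E_{K,B}$ is specified by $B$ initial matrices from $\mathcal A_{K,B}$ and a word of $3C_2K$ letters from $\mathcal S$. It acts as follows.

1. In the first round of a block, it discards all cells and opens one at $\nu_t$ with that block's initial matrix.
2. In any other round, it moves along the segment from $\nu_{t-1}$ to $\nu_t$. Whenever it first reaches a point outside all its cells, it takes the oldest cell with that point on its boundary, with matrix $A$ say. It reads the next letter $S$ and opens a cell at the point with matrix $A^{1/2}SA^{1/2}$. If no letter remains, it sleeps forever.
3. It selects the oldest cell containing $\nu_t$.

A router $e\in\mathcal E_{K,B}$ has step $\eta_e=\frac12\sqrt{K/T}$ and initial weight $w_e=K^{-3}/|\mathcal E_{K,B}|$.

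> **Algorithm 1: Routed Mirror Descent (RMD).** Use all routers of all families. In round $t$:
> 1. Let $y_e$ be the OMD iterate of the cell selected by each awake router $e$.
> 2. Play $x_t=\sum_e\eta_ew_ey_e/\sum_e\eta_ew_e$, summing over awake routers. Play $x_0$ if none is awake.
> 3. Compute $g_t=\nabla F_t(x_t)\lambda_t$.
> 4. For each awake $e$, multiply $w_e$ by $1+\eta_e\langle g_t,x_t-y_e\rangle$. Update its selected cell with gradient $g_t$ and step $\eta_e$.

The variant **RMD-P** instead uses one-cell routers indexed by $(K,B,s,A)$, with $s\le T$ and $A\in\mathcal A_{K,B}$. The cell has center $\nu_s$ and matrix $A$. The router is awake when $t\ge s$, round $t$ is in the block of $s$, and $\nu_t$ is in the cell. Its initial weight is 1 and its step is $\frac12\min\{1,\sqrt{K\ln T/T}\}$. There are at most $CT^{2d^2+3}$ such routers.

**Envelopes.** The second algorithm also observes $F_t(x_t)$. Fix $\delta\in(0,1]$ and let $N=\delta^{-d/2}$. Let $Z\subset\mathbf 1^\perp$ be a $\sqrt\delta$-net of the orthogonal projection of $[-1,2]^m$ onto $\mathbf 1^\perp$, with $|Z|\le CN$. For $\zeta\in Z$, define
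$$S_\zeta(p)=\max_{\lambda\in\Delta_m}\{\lambda^\top p-\tfrac12|\lambda-\zeta|^2\}.$$

> **Algorithm 2: Envelope Mirror Descent (EMD).** Use $B=\max\{1,\lceil(V^2T/N)^{1/3}\rceil\}$ blocks. In each block, start a fresh anytime OMD for every $\zeta\in Z$. In round $t$:
> 1. If $\zeta$ has $q\ge1$ records in this block, let $\ell_\zeta$ be their mean minus $5/\sqrt q$. Otherwise let $\ell_\zeta=-\infty$.
> 2. Choose $\zeta_t$ minimizing $\ell_\zeta+\frac12|\lambda_t-\zeta|^2$, and play its iterate $x_t$.
> 3. Record $o_t=S_{\zeta_t}(F_t(x_t))$ for $\zeta_t$. Update its OMD with $\nabla F_t(x_t)\hat\lambda$, where $\hat\lambda$ attains the maximum defining $o_t$.

### 4.2 Analysis

**Assumption 1 (Decision set).** For all $x,x'\in\mathcal X$, we have $\|x-x'\|\le1$ and $D_\omega(x,x_0)\le1$.

**Assumption 2 (Lipschitz continuity).** Each $f_t^i$ is convex and 1-Lipschitz, and the returned subgradients have dual norm at most 1.

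**Assumption 3 (Budgets).** For every $i$,
$$\sum_{t<T}\sup_{x\in\mathcal X}|f^i_t(x)-f^i_{t+1}(x)|\le V,\qquad\sum_{t<T}\|\lambda_{t+1}-\lambda_t\|_1\le\Lambda.$$

The unit constants are a normalization. For diameter $D$, Lipschitz constant $G$ and a $\gamma$-Lipschitz Bregman divergence, as in Anonymous (2022), divide decisions by $\bar D=\max\{D,\sqrt{\gamma D}\}$ and losses by $G\bar D$. The choice $\Lambda=2T$ leaves the weights unrestricted.

The main lemma describes the sets of weights that can share a decision. It also bounds how many such sets a curve can visit.

**Lemma 1.** There are positive integers $C_1,C_2$, depending only on $m$, with the following property. Let $F$ satisfy Assumptions 1–2, and let $\epsilon\in(0,1]$ and $k\ge1$. Then there are matrices $H(\nu)\succ0$ for $\nu\in\mathbb R^d$, with norms $\|v\|_\nu^2=v^\top H(\nu)v$, such that:

**(a)** If $\|\nu'-\nu\|_\nu\le1/2$, then $H(\nu)/4\preceq H(\nu')\preceq4H(\nu)$.

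**(b)** $(C_1Q^2\epsilon^2)^{-1}I\preceq H(\nu)\preceq C_1\epsilon^{-2}I$.

**(c)** If $\lambda,\lambda'\in\Delta_m$ satisfy $\|\nu'-\nu\|_\nu\le1/2$ and $u$ minimizes $\lambda^\top F$, then $\mathrm{gap}_F(u;\lambda')\le(4d+2)\epsilon$.

**(d)** Let $\nu_1,\dots,\nu_q$ lie on a curve in $[0,1]^d$ of Euclidean length $\ell$, with $\|\nu_b-\nu_a\|_{\nu_a}\ge1/8$ for all $a<b$. Then $q\le C_2(Q+\ell/(\epsilon k))$.

**Theorem 1.** Under Assumptions 1–3, and without knowing $V$ or $\Lambda$, RMD satisfies
$$R_{\rm MOD}\le R_{\rm W}\le C\,\Phi(T,V,\Lambda).$$
RMD-P satisfies the same bound multiplied by $\sqrt{\ln T}$.

**Theorem 2.** Let Assumptions 1–3 hold with $V$ known and $\Lambda=2T$. Suppose also that $|f_t^i|\le1$ and that $F_t(x_t)$ is observed. Put
$$U_\delta=\sqrt{\delta^{-d/2}T}+(\delta^{-d/2}V)^{1/3}T^{2/3}.$$
Then EMD satisfies $R_{\rm MOD}\le CU_\delta$ and $R_{\rm W}\le\delta T+CU_\delta$.

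**Theorem 3.** There is a Euclidean decision set of dimension $d+4\cdot3^dT$ on which the following holds. Consider instances fixed in advance that satisfy Assumptions 1–3 and $|f_t^i|\le1$. The learner may be randomized, knows the budgets and all the weights, and observes $F_t(x_t)$ and $\nabla F_t(x_t)$.

**(a)** Every learner has $\mathbb ER_{\rm W}\ge c\,\Phi(T,V,\Lambda)$ on some instance.

**(b)** Let $\Lambda=2T$ and $\delta\in(0,1]$. A learner with $\mathbb ER_{\rm W}\le\delta T$ on every instance has $\mathbb ER_{\rm MOD}\ge cU_\delta$ on some instance.

Below, "minimax" includes the worst case over dimensions and decision sets.

**Corollary 1.** Let $1\le V\le T-1$, $s_j=(d-j)/2$ and $\theta_j=2^{-j}$. With the convention $\Lambda^0=1$, the minimax value of $R_{\rm W}$ has order
$$T\min_{0\le j\le d}\Big\{\Big(\frac VT\Big)^{\frac1{3+s_j}}+\Big(\frac{V^{\theta_j}\Lambda^{1-\theta_j}}T\Big)^{\frac1{3+s_j\theta_j}}\Big\}.$$
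For unrestricted weights, this has order $V^{2/(m+5)}T^{(m+3)/(m+5)}$.

**Corollary 2.** If $\lambda_t$ is disclosed only after $x_t$ is played, the minimax value of $R_{\rm W}$ has order $\Phi+\Lambda$.

**Remark.** The upper bound in Corollary 2 covers weights computed from the current gradients, such as min-norm weights. In comparison, Theorem 1 of Anonymous (2022) has the term $4\eta FG^2T^2\Lambda/V\ge16FT\Lambda$, where $F$ bounds the losses. Their Corollary 1 uses an $L_1$ penalty with coefficient $\alpha=8FG^2T^2/V$. In the Euclidean case, the min-norm objective is $2G^2$-Lipschitz in $\|\cdot\|_1$, and $\alpha>2G^2$ whenever $V\le2FT$. Their weights therefore stay at $\lambda_0$. Our Theorem 1 recovers their rate for all $\Lambda\le V$ with $V\ge1$, without knowing $V$.

## 5 Conclusions

For a fixed number of objectives and first-order feedback in high dimension, we have determined the cost of changing the weights in MO-OCO. It is polynomially smaller than the cost of treating those changes as drift in a single loss. The optimal dependence on $m$ remains open, as does a polynomial-time algorithm attaining $\Phi$ for every $\Lambda$ without a logarithmic factor.

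# Appendix

Appendix A collects three tools used to analyze the algorithms. Appendix B proves the statements of the main text in order.

## A More Details of the Algorithms

**Matrix nets.** Say that $A$ *fits* $H$ if $H/2\preceq A\preceq2H$. Every $H$ with $aI\preceq H\preceq bI$ is fitted by a member of $\mathcal N(a,b)$, because rounding its entries changes it by at most $a/2$ in operator norm. Also $|\mathcal N(a,b)|\le(5db/a)^{d^2}$. Hence $|\mathcal A_{K,B}|\le C(K/B)^{2d^2}$ and
$$\ln|\mathcal E_{K,B}|\le CB(1+\ln(K/B))+CK\le CK.\tag{2}$$

**Drift within blocks.** For a block $I$, let $F_I$ be its first loss and let
$$v_I=\sum_i\sum_{t,t+1\in I}\sup_x|f_t^i(x)-f_{t+1}^i(x)|.$$
Then $\|F_t(x)-F_I(x)\|_\infty\le v_I$ for $t\in I$. Since $|I|\le2T/B$,
$$\sum_I|I|v_I\le2mVT/B.\tag{3}$$

**Lemma 2 (Aggregation).** Let $W$ be the total initial weight. Suppose router $e$ has initial weight $w$, opens $q$ cells in total, and is awake in $T_e$ rounds. Assign any comparator to each cell, and let $u_t$ be that of the cell selected in round $t$. Then
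$$\sum_{t:\,e\text{ awake}}\lambda_t^\top(F_t(x_t)-F_t(u_t))\le\frac{\ln(W/w)+q}{\eta_e}+\frac32\eta_eT_e.$$

*Proof.* Let $r_{t,e}=\langle g_t,x_t-y_e\rangle\in[-1,1]$. The choice of $x_t$ gives $\sum_e\eta_ew_er_{t,e}=0$ over awake routers, so the total weight stays $W$. Weights remain positive, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Thus $\sum_tr_{t,e}\le\ln(W/w)/\eta_e+\eta_eT_e$. Add (1) for each cell and use convexity. ∎

## B Omitted Proofs

### B.1 Proof of Proposition 1

Let $k(\epsilon)$ be the least $k\ge1$ with $\epsilon kEQ\ge\Lambda$. The left side is jointly continuous and increases strictly to infinity in $k$, so $k(\epsilon)$ is continuous. Along this curve, $EQ/\epsilon^2$ equals $1+V\le T$ at $\epsilon=1$ and diverges as $\epsilon\to0$. A balanced pair therefore exists. Substituting it gives $\Phi\le3\epsilon T$.

For the lower bound, consider any $(\epsilon',k')$.

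- If $\epsilon'\ge\epsilon$, then $\epsilon'T\ge\epsilon T$.
- If $\epsilon'<\epsilon$ and $k'\ge k$, then $E'Q'/\epsilon'\ge EQ/\epsilon=\epsilon T$.
- If $\epsilon'<\epsilon$ and $k'<k$, then $k>1$, so $\Lambda/(\epsilon'^2k')\ge\Lambda/(\epsilon^2k)=\epsilon T$. ∎

### B.2 Proof of Lemma 1

**Step 1: the matrices.** Subtracting $F(x_0)$, assume $|f^i|\le1$. Work in the coordinates $\mu=\nu/\epsilon$. Put $\kappa=\kappa_d$ and $p(x)=(f^m(x)-f^i(x))_{i\le d}$, and define on $\mathbb R^d$
$$\phi_0(\mu)=\max_{x\in\mathcal X}\{\langle\mu,p(x)\rangle-f^m(x)/\epsilon\},\qquad\phi(\mu)=\phi_0(\mu)+\frac{|\mu|^2}{2\kappa^2}.$$
When $\mu$ comes from $\lambda\in\Delta_m$, the expression in braces is $-\lambda^\top F(x)/\epsilon$. The function $\phi_0$ is convex and $2\sqrt d$-Lipschitz, and the conjugate $\phi^*$ is finite everywhere. Let
$$W_\mu(p)=\phi(\mu)+\phi^*(p)-\langle\mu,p\rangle=\sup_v\{\langle p,v\rangle-\phi(\mu+v)+\phi(\mu)\}.$$
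This function is convex and nonnegative, and it vanishes at any $p_0\in\partial\phi(\mu)$. Taking unit vectors $v$ gives
$$W_\mu(p)\ge|p-\mu/\kappa^2|-2\sqrt d-\tfrac12.\tag{4}$$

Hence $\psi(\mu)=\ln\int e^{\langle\mu,p\rangle-\phi^*(p)}dp$ is finite and smooth. Its first three derivatives are the mean, the covariance $\Sigma(\mu)\succ0$, and the third central moment of the density proportional to $e^{-W_\mu}$. This density and its one-dimensional marginals are log-concave. By (F1), we may therefore apply (F2) to $\psi$. Setting $H(\nu)=\epsilon^{-2}\Sigma(\nu/\epsilon)$ proves (a).

**Step 2: parts (b) and (c).** Convexity gives $W_\mu((p+p_0)/2)\le W_\mu(p)/2$. Changing variables, $\int e^{-W_\mu/2}\le2^d\int e^{-W_\mu}$, that is, $\mathbb Ee^{W_\mu/2}\le2^d$. Thus $\mathbb EW_\mu\le2d$ and $\mathbb EW_\mu^2\le C$. By (4) and Jensen's inequality,
$$\Sigma(\mu)\preceq CI,\qquad|\nabla\psi(\mu)-\mu/\kappa^2|\le C,\qquad W_\mu(\nabla\psi(\mu))\le2d.\tag{5}$$
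The last inequality, applied at $\mu\pm v$, gives
$$\phi(\mu\pm v)-\phi(\mu)\le2d\pm\langle\nabla\psi(\mu\pm v),v\rangle.$$
Suppose $v^\top\Sigma(\mu)v\le1/4$. Adding the two inequalities and using (F2),
$$\big[\phi_0(\mu+v)+\phi_0(\mu-v)-2\phi_0(\mu)\big]+\frac{|v|^2}{\kappa^2}\le4d+\int_{-1}^1v^\top\Sigma(\mu+sv)v\,ds\le4d+2.\tag{6}$$
The bracket is nonnegative, so $\Sigma\succeq c\kappa^{-2}I$. Together with (5) and $\kappa\le Q$, this proves (b).

In (c), we have $p(u)\in\partial\phi_0(\mu)$. The two numbers $\phi_0(\mu\pm v)-\phi_0(\mu)\mp\langle p(u),v\rangle$ are thus nonnegative, and their sum is the bracket in (6). For $v=(\nu'-\nu)/\epsilon$, the first equals $\mathrm{gap}_F(u;\lambda')/\epsilon$. This proves (c).

**Step 3: an integral bound.** Let $e_j(\Sigma)$ be the sum of the principal $j\times j$ minors, with $e_0=1$. It is the $j$-th elementary symmetric polynomial of the eigenvalues, so it is monotone on positive definite matrices. For any axis-parallel cube $U$ of side $s\le C\kappa^2$,
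$$\int_Ue_j(\Sigma(\mu))\,d\mu\le C's^{d-j}.\tag{7}$$
To see this, choose $j$ coordinates and fix the others. The partial gradient of $\psi$ in the chosen coordinates is injective by strict convexity. Its Jacobian determinant is the corresponding minor. By (5), its image on the slice of $U$ has diameter bounded by a constant. Change variables, integrate over the remaining coordinates, and sum over the choices.

**Step 4: part (d).** The points $\mu_a=\nu_a/\epsilon$ lie on a curve of length $M=\ell/\epsilon$ in $[0,1/\epsilon]^d$. Let $r=1/32$ and
$$\mathcal B_a=\{\mu:(\mu-\mu_a)^\top\Sigma(\mu_a)(\mu-\mu_a)\le r^2\}.$$
These ellipsoids are disjoint: by (F2), a common point would give $\|\nu_b-\nu_a\|_{\nu_a}\le r+r(1-r)^{-2}<1/8$.

For a given center, let $\alpha_1\le\dots\le\alpha_d\le C\kappa$ be the inverse square roots of the eigenvalues of $\Sigma(\mu_a)$. The semi-axes of $\mathcal B_a$ are $r\alpha_i$. By (F2),
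$$e_j(\Sigma)\ge c(\alpha_1\cdots\alpha_j)^{-2}\quad\text{on }\mathcal B_a.\tag{8}$$
Let $J$ be the number of indices $i\in\{1,\dots,d\}$ with $k^{2^{i-1}}\le\epsilon^{-1/2}$. We count two kinds of centers.

*Centers with $\alpha_i>\kappa_i$ for some $i\le J$.* Let $j+1$ be the first such index, and put $s=\kappa_{j+1}=k^{2^j}$. Then
$$\alpha_1\cdots\alpha_j\le\kappa_1\cdots\kappa_j=s/k\le Q.$$
The set $\mathcal B_a$ contains a concentric ellipsoid with semi-axes $r\alpha_1,\dots,r\alpha_j,rs,\dots,rs$, which lies within distance $s$ of the curve. By (8), the integral of $e_j(\Sigma)$ over this ellipsoid is at least $cs^{d-j}k/s$.

The $s$-neighborhood of the curve is covered by at most $1+M/s$ cubes of side $4s$. By (7), the number of centers with this value of $j$ is at most
$$C(1+M/s)\,s/k\le C(Q+M/k).$$

*The remaining centers.* Suppose there are $q'$ of them. Each has $\alpha_1\cdots\alpha_J\le P:=\kappa_1\cdots\kappa_J$.

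If $J=d$, then $P=Q$ and $\kappa^2=kQ$. Each ellipsoid contributes at least $c/Q$ to the integral of $e_d(\Sigma)$. Together they are covered by at most $1+M/\kappa^2$ cubes of side $C\kappa^2$. By (7), $q'\le CQ(1+M/\kappa^2)=C(Q+M/k)$.

If $J<d$, then $\kappa^2=1/\epsilon$, and one cube of side $C/\epsilon$ contains all the ellipsoids. Applying (7) and (8) with $j=d$ and $j=J$, and summing over these centers,
$$\sum\frac1{\alpha_1\cdots\alpha_d}\le C,\qquad\sum\frac{\alpha_1\cdots\alpha_d}{(\alpha_1\cdots\alpha_J)^2}\le C\epsilon^{-(d-J)}.$$
The Cauchy–Schwarz inequality gives $q'/P\le\sum(\alpha_1\cdots\alpha_J)^{-1}\le C\epsilon^{-(d-J)/2}$. Hence $q'\le CQ$. ∎

### B.3 Proof of Theorem 1

Fix the realized losses and weights, and a balanced pair $(\epsilon,k)$. Let $K=\lceil EQ\rceil$ and $B=\lceil E\rceil$. Then
$$B\le K\le T,\qquad T/K\le\epsilon^{-2}\le2T/K,\qquad BQ\le2K,\qquad\Lambda/(\epsilon k)\le K.$$
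In each block $I$, apply Lemma 1 to $F_I$. By (b), every $H(\nu)$ is fitted by a member of $\mathcal A_{K,B}$.

Call a cell *good* if its center $\nu$ lies on the block's polygonal weight path and its matrix fits $H(\nu)$. The closure of a good cell lies in $\{\nu':\|\nu'-\nu\|_\nu\le1/2\}$. Every point outside the cell has $\|\nu'-\nu\|_\nu\ge1/8$.

Suppose good cells are opened one at a time, each centered outside the earlier cells of its block. By (d), their total number never exceeds
$$C_2\big(BQ+\Lambda/(\epsilon k)\big)\le3C_2K.\tag{9}$$
Give each good cell a comparator $u$ minimizing $\lambda^\top F_I$, where $\lambda$ is the weight vector at its center. If $t\in I$ and $\nu_t$ lies in the cell, then (c) gives
$$\mathrm{gap}_{F_t}(u;\lambda_t)\le(4d+2)\epsilon+2v_I.\tag{10}$$
By (3) and $B\ge V/\epsilon$, the right side sums over all rounds to at most $C\epsilon T$.

**RMD.** We show that some router in $\mathcal E_{K,B}$ opens only good cells. Choose its initial matrices to fit. Now suppose a cell is to be opened at a point $\nu'$ on the boundary of a good cell with matrix $A$. By (a),
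$$I/8\preceq A^{-1/2}H(\nu')A^{-1/2}\preceq8I.$$
Choose the next letter $S\in\mathcal S$ to fit this matrix. Then $A^{1/2}SA^{1/2}$ fits $H(\nu')$, so the new cell is good. By (9), $3C_2K$ letters suffice, and the router never sleeps.

The total initial weight is $W=\sum_{K'\le T}K'^{-2}\le2$. By (2), this router has $\ln(W/w)\le CK$. Lemma 2 and (10) now give
$$R_{\rm W}\le CK/\eta_e+\tfrac32\eta_eT+C\epsilon T\le C\sqrt{KT}+C\epsilon T\le C\epsilon T\le C\Phi.$$

**RMD-P.** If $K\ln T>T$, then $R_{\rm W}\le T\le\sqrt{KT\ln T}$, which suffices. Otherwise, scan each block in time order. Whenever $\nu_s$ lies in no cell chosen earlier in the block, choose a router $(K,B,s,A)$ whose cell is good. By (9), at most $3C_2K$ routers are chosen. At least one of them is awake in every round.

At most $33^d$ of them are awake in any round $t$. Indeed, by (a), their centers lie in the unit ball of $\|\cdot\|_{\nu_t}$ about $\nu_t$ and are $1/16$-separated in that norm. Comparing volumes gives the claim.

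Per-round gaps are nonnegative, so we may sum Lemma 2 and (10) over the chosen routers. Since $\ln W\le C\ln T$,
$$R_{\rm W}\le C(K\ln T/\eta_e+\eta_eT+\epsilon T)\le C\sqrt{\ln T}\,\Phi.\qquad∎$$

### B.4 Proof of Theorem 2

The map $S_\zeta$ is monotone, is 1-Lipschitz in $\|\cdot\|_\infty$, and satisfies $S_\zeta(p+a\mathbf 1)=S_\zeta(p)+a$. Consequently,
$$\mathrm{PSG}_F(x)\le S_\zeta(F(x))-\min_uS_\zeta(F(u)).\tag{11}$$
The function $S_\zeta\circ F_t$ is a maximum of convex functions. EMD uses one of its subgradients, which has dual norm at most 1.

For $\lambda\in\Delta_m$ and $p\in[-1,1]^m$, expanding the square gives
$$S_\zeta(p)+\tfrac12|\lambda-\zeta|^2=\lambda^\top p+\max_{w\in\Delta_m-\lambda}\{w^\top(\zeta-\lambda+p)-\tfrac12|w|^2\}.\tag{12}$$
The maximum is always nonnegative. Since $w\perp\mathbf 1$, it is at most $\delta$ when $\zeta$ is the net point nearest the projection of $\lambda-p$.

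Fix a block $I$. Write $L=|I|$, $v=v_I$ and $s_\zeta=\min_xS_\zeta(F_I(x))$. Applying (12) at a minimizer of $\lambda^\top F_I$,
$$\min_\zeta\{s_\zeta+\tfrac12|\lambda-\zeta|^2\}\le\min_x\lambda^\top F_I(x)+\delta.\tag{13}$$
Each record of $\zeta$ is at least $s_\zeta-v$. By the anytime OMD bound, its first $q$ records sum to at most $q(s_\zeta+v)+5\sqrt q$. So after $q\ge1$ records,
$$s_\zeta-v-5/\sqrt q\le\ell_\zeta\le s_\zeta+v.\tag{14}$$
Put $a_t=o_t-s_{\zeta_t}+v$. By (11), $0\le\mathrm{PSG}_{F_t}(x_t)\le a_t$. Summing the OMD bounds over $\zeta$ gives
$$\sum_{t\in I}a_t\le2Lv+5\sqrt{|Z|L}.$$

Suppose $\zeta_t$ has $q\ge1$ earlier records. Then every $\zeta$ has a record. The selection rule, (13) and (14) give
$$s_{\zeta_t}+\tfrac12|\lambda_t-\zeta_t|^2\le\min_x\lambda_t^\top F_I(x)+\delta+2v+5/\sqrt q.$$
By (12), $\lambda_t^\top F_t(x_t)\le o_t+\frac12|\lambda_t-\zeta_t|^2$. Hence
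$$\mathrm{gap}_{F_t}(x_t;\lambda_t)\le a_t+\delta+2v+5/\sqrt q.$$
There are at most $\min\{|Z|,L\}$ other rounds, each costing at most 1. The block's weighted regret is therefore at most $\delta L+4Lv+16\sqrt{|Z|L}$.

Sum over blocks using (3). Both $R_{\rm MOD}$ and $R_{\rm W}-\delta T$ are at most $C(VT/B+\sqrt{NBT})\le CU_\delta$. ∎

### B.5 Proof of Theorem 3

Both parts follow from one construction.

**Lemma 3.** Let $0<\epsilon\le\delta\le1$ and $k,E\ge1$ satisfy $E\,Q(\delta,k)=\epsilon^2T$. There is a distribution over instances satisfying Assumptions 1–2 and $|f_t^i|\le1$, on a decision set depending only on $m$ and $T$, with these properties:

- The temporal variability is at most $\epsilon(E-1)$.
- The weights are deterministic, with path length at most $2^{d+1}\delta kE\,Q(\delta,k)$. They are constant if $k=1$.
- Every learner satisfies $\mathbb ER_{\rm MOD}/\epsilon+\mathbb ER_{\rm W}/\delta\ge c_0T$, where $c_0\in(0,1]$ depends only on $m$. If $\delta=1$, the second term can be dropped.

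*Proof.* **Losses.** Compute $\kappa_i$ at $(\delta,k)$ and put
$$k_i=\lfloor\kappa_i\rfloor,\qquad\mathcal G=\prod_{i\le d}\{0,\dots,k_i-1\},\qquad\tau=\lfloor\epsilon^{-2}\rfloor,\qquad n_0=4\cdot3^d\tau.$$
Then $2^{-d-2}T\le\lfloor E\rfloor|\mathcal G|\tau\le T$.

A decision is a pair $(z,y)$, with $z\in[0,1]^d$ and $y$ in the ball of radius $2\cdot3^d$ in $\mathbb R^{4\cdot3^dT}$. Give each $\gamma\in\mathcal G$ its own group $y_\gamma$ of $n_0$ coordinates. For signs $\sigma_\gamma\in\{\pm1\}^{n_0}$, define
$$b_\gamma(z)=\delta\sum_{i\le d}(2k_i\gamma_iz_i-\gamma_i^2),\qquad h(z,y)=\max_{\gamma,j}\{b_\gamma(z)+|y_{\gamma,j}-\epsilon\sigma_{\gamma,j}|\}.$$
Set $f^i=h-2dz_i$ for $i\le d$, and $f^m=h$. Subgradients of $h$ come from the first maximizing pair $(\gamma,j)$ in a fixed order, with derivative 0 for the absolute value at 0. Since $\delta k_i^2\le1$, these convex functions are bounded by $C$ and are $C$-Lipschitz.

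Define $\lambda_\gamma\in\Delta_m$ by $\lambda_\gamma^i=\delta k_i\gamma_i/d$ for $i\le d$. Then $\lambda_\gamma^\top F$ equals $h-b_\gamma$ plus a constant.

**Gaps.** Call two grid points *neighbors* if their $\ell_\infty$ distance is at most 1. Let $\gamma(z)$ be the first maximizer of
$$b_\gamma(z)=\delta\sum_i\big[(k_iz_i)^2-(k_iz_i-\gamma_i)^2\big].$$
It rounds each $k_iz_i$ to a nearest grid value. Moving one coordinate $r$ steps away from this value lowers the sum by at least $r(r-1)$. Thus $b_{\gamma(z)}(z)-b_\gamma(z)\ge2\delta$ unless $\gamma$ is a neighbor of $\gamma(z)$.

Take $y'_\gamma=\epsilon\sigma_\gamma$ for the neighbors of $\gamma(z)$, and zero elsewhere. This point is feasible because $3^dn_0\epsilon^2\le(2\cdot3^d)^2$. Since $\epsilon\le\delta$, it has $h(z,y')=b_{\gamma(z)}(z)$. Comparing with $(z,y')$ gives
$$\mathrm{PSG}_F(z,y)\ge\|y_{\gamma(z)}-\epsilon\sigma_{\gamma(z)}\|_\infty.\tag{15}$$
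The same choice at $z=(\gamma_i/k_i)_i$ shows that $\min(h-b_\gamma)=0$. Hence
$$\mathrm{gap}_F((z,y);\lambda_\gamma)\ge2\delta\quad\text{if $\gamma(z)$ is not a neighbor of $\gamma$.}\tag{16}$$

**Schedule.** Use $\lfloor E\rfloor$ epochs, each with fresh independent uniform signs. In an epoch, traverse $\mathcal G$ in snake order, with coordinate 1 changing fastest, and announce each $\lambda_\gamma$ for $\tau$ rounds. Reverse the order in alternate epochs. Keep the losses and weights fixed in any leftover rounds.

Each change of epoch changes the losses by at most $2\epsilon$. An epoch makes at most $|\mathcal G|/(k_1\cdots k_{i-1})$ steps in direction $i$, each of $\ell_1$ length $2\delta k_i/d$. The definition of $\kappa_i$ gives $\kappa_i\le k\kappa_1\cdots\kappa_{i-1}$, and so $k_i\le2^dk\,k_1\cdots k_{i-1}$. The path length per epoch is thus at most $2^{d+1}\delta k|\mathcal G|$. If $k=1$ or $\delta=1$, the grid is a single point.

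**Information.** We answer a query by revealing signs. Sort the hidden pairs $(\gamma,j)$ in decreasing order of their largest possible value $b_\gamma(z)+|y_{\gamma,j}|+\epsilon$, breaking ties by the fixed order. Reveal their signs in turn, until one pair attains its largest possible value or none remains.

The first maximizing pair is then among the revealed pairs, so the revealed signs determine all the feedback. The hidden signs remain independent and uniform. Each reveal stops the scan with probability at least $1/2$, so a round reveals at most two signs in expectation.

By the end of an epoch, the expected number of fully revealed groups is at most $2|\mathcal G|\tau/n_0=|\mathcal G|/(2\cdot3^d)$. In expectation, at most half of the grid points therefore have a fully revealed neighbor. Call a round *fresh* if, at its start, the announced grid point has no such neighbor. An epoch has at least $|\mathcal G|\tau/2$ fresh rounds in expectation.

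In a fresh round, condition on the revealed signs and the learner's randomness. If $\gamma(z_t)$ is not a neighbor of the announced point, (16) applies. Otherwise its group has a hidden sign, and (15) gives expected PSG at least $\epsilon$, because $\frac12(|a-\epsilon|+|a+\epsilon|)\ge\epsilon$ for all $a$. Summing,
$$\mathbb ER_{\rm MOD}/\epsilon+\mathbb ER_{\rm W}/\delta\ge2^{-d-3}T.$$
When $\delta=1$, only the second case occurs.

Finally, rescale the decision set to diameter 1 and divide the losses by a large constant $C\ge2$. This gives all the stated properties. ∎

**Part (a).** Take a balanced pair for the budgets $(V,2^{-d-1}\Lambda)$, and apply Lemma 3 with $\delta=\epsilon$ and $E=1+V/\epsilon$. The instances respect the budgets $(V,\Lambda)$. Since $R_{\rm MOD}\le R_{\rm W}$,
$$\mathbb ER_{\rm W}\ge c_0\epsilon T/2\ge c\,\Phi(T,V,2^{-d-1}\Lambda)\ge c\,2^{-d-1}\Phi(T,V,\Lambda).$$
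Some fixed choice of signs attains at least this average.

**Part (b).** Let $\delta_0\in(0,1]$ solve $(1+V/\delta_0)\delta_0^{-d/2}=\delta_0^2T$. Apply Lemma 3 with both accuracies equal to $\delta_0$, $k=\delta_0^{-1/2}$ and $E=1+V/\delta_0$. The hypothesis on the learner gives $\delta\ge c_0\delta_0/2$. Therefore $\delta':=\min\{1,2\delta/c_0\}$ satisfies $\delta'\ge\delta_0$ and $\delta'\asymp\delta$.

Let $\epsilon$ solve $(1+V/\epsilon)\delta'^{-d/2}=\epsilon^2T$. Then $\epsilon\le\delta_0\le\delta'$ and $\epsilon T\ge cU_\delta$. Apply Lemma 3 with accuracies $(\epsilon,\delta')$, $k=\delta'^{-1/2}$ and $E=1+V/\epsilon$.

If $\delta'<1$, the hypothesis gives $\mathbb ER_{\rm W}/\delta'\le c_0T/2$. If $\delta'=1$, that term is absent. In both cases $\mathbb ER_{\rm MOD}\ge c_0\epsilon T/2\ge cU_\delta$, and some fixed choice of signs attains at least this average. ∎

### B.6 Proof of Corollary 1

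By Theorems 1 and 3(a), it suffices to evaluate $\Phi$. We have $Q=\min_{0\le j\le d}k^{2^j-1}\epsilon^{-s_j}$, and $E\asymp V/\epsilon$ since $V\ge1$. For $A>0$ and $M\ge0$,
$$\inf_{k\ge1}\{Ak^{2^j-1}+M/k\}\asymp A+A^{\theta_j}M^{1-\theta_j}.$$
The upper bound uses $k=\max\{1,(M/A)^{\theta_j}\}$. The lower bound uses $k\ge1$ and the weighted AM–GM inequality. Hence
$$\Phi\asymp\min_j\inf_{0<\epsilon\le1}\big\{\epsilon T+V\epsilon^{-2-s_j}+V^{\theta_j}\Lambda^{1-\theta_j}\epsilon^{-2-s_j\theta_j}\big\}.$$
Balancing the first term against each of the others gives the formula. Both balancing values of $\epsilon$ are at most 2, so the restriction $\epsilon\le1$ affects only constants.

For $\Lambda=2T$, the $j$-th expression in the corollary is at least $(V/T)^{1/(3\cdot2^j+s_j)}\ge(V/T)^{1/(3+d/2)}$. The choice $j=0$ attains this order. ∎

### B.7 Proof of Corollary 2

Play arbitrarily in round 1. From round 2 on, run RMD with $\lambda_{t-1}$ in place of $\lambda_t$, padding the horizon with a repetition of the last loss. Since
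$$|\mathrm{gap}_F(x;\lambda)-\mathrm{gap}_F(x;\lambda')|\le\|\lambda-\lambda'\|_1,$$
Theorem 1 gives $R_{\rm W}\le1+C\Phi+\Lambda$.

The lower bound $c\Phi$ follows from Theorem 3(a), since the learner now has less information. For the bound $c\Lambda$, use the same decision set. Let $f^1=-f^2$ be one coordinate of $y$, and let any other objectives be zero. In each of the first $\min\{T,1+\lfloor\Lambda/2\rfloor\}$ rounds, put all the weight on objective 1 or 2, independently and uniformly. Keep the weights fixed afterwards. In each of these first rounds, the learner's expected weighted loss is zero, while the minimum is at most $-c$. ∎
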